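\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\expec}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\tr}{\mathbf{Tr}}
\newcommand{\dexp}{\mathcal{E}}
\newcommand{\VMC}{V^{\mathrm{MC}}}

\title{The Price of Convexity\\ in Adaptive Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryu and Boyd showed that the importance sampling variance is convex over an exponential family. We ask how many parameters this convexity costs in any continuously parametrized family, exponential or not, whose variance is convex for every integrand. Let the integrand be a fixed function $\psi$, with finite fourth moment, of finitely many orthogonal directions of a standard Gaussian vector in $\reals^d$, and let $m$ be the Hermite rank of $\psi^2$. We prove that, as $d\to\infty$, no such family with $o((d/\log d)^m)$ parameters, chosen before the directions, beats standard Monte Carlo by a fixed amount for more than a vanishing fraction of directions. A deformed exponential family with $\mathcal{O}(d^m)$ parameters does so for all directions. As a consequence, matching $k$-component Gaussian mixtures within a constant factor while keeping convexity takes at least $d^{2k-o(1)}$ parameters, for each fixed $k$.
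\end{abstract}

\section{Introduction}
Suppose we want to compute
\[
I=\int\phi(x)f(x)\;dx,
\]
where $f$ is a probability density on $\reals^d$, by importance sampling from a family of densities $\mathcal{F}=\{f_\theta\mid\theta\in\Theta\}$ with $\Theta\subseteq\reals^p$. A sample $X\sim f_\theta$ gives the estimate $\phi(X)f(X)/f_\theta(X)$, whose second moment and variance are
\[
M(\theta)=\int\frac{\phi^2(x)f^2(x)}{f_\theta(x)}\;dx,
\qquad
V(\theta)=M(\theta)-I^2 .
\]
(We take $0/0=0$, and $M(\theta)=\infty$ if $f_\theta$ misses part of the support of $\phi f$.) We write $M^\star$ and $V^\star$ for the infima over $\Theta$, and $\VMC$ for the variance of standard Monte Carlo, which samples from $f$.

Ryu and Boyd \cite{ryu2014} observed that $V$ is convex when $\mathcal{F}$ is an exponential family. Their method, \textsc{Convex AdaMC}, runs stochastic gradient descent on $V$ and averages the estimates it meets along the way. Under compactness and fourth moment conditions, its variance after $n$ samples is $V^\star/n+\mathcal{O}(n^{-3/2})$. No rule for updating $\theta$ brings the variance of this average below $V^\star/n$, so the leading term can be improved only by changing the family. In this paper we ask what a change of family can achieve without giving up convexity.

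We call a family \emph{convex} if $\Theta$ is convex and $1/f_\theta(x)$ is convex in $\theta$ for $f$-almost every $x$. For densities that are continuous in $\theta$, this says exactly that $V$ is convex for every $\phi$. We assume no bound on the densities, their derivatives, or $\Theta$.

Our test problem is an integrand that depends on a few unknown directions. Let $f$ be the standard Gaussian density and let
\begin{equation}
\phi_U(x)=\psi(U^Tx),
\label{e-ridge}
\end{equation}
where $U\in\reals^{d\times r}$ has orthonormal columns. The function $\psi:\reals^r\to\reals$ stays fixed as $d$ grows. With $Z\sim\mathcal{N}(0,I_r)$, we assume that $\expec\psi^4(Z)<\infty$ and that $\psi^2(Z)$ is not almost surely constant. Indicators of rare events and option payoffs are allowed. The family may depend on $\psi$ and $d$, but not on $U$; finding $U$ is the job of the adaptation.

Without convexity, $dr$ parameters are enough. The densities proportional to $|\phi_U|f$, indexed by $U$, attain the variance $(\expec|\psi(Z)|)^2-I^2$, the least possible for any sampling density. With convexity, the answer is governed by the \emph{Hermite rank} of $\psi^2$,
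\[
m=\min\left\{\deg P\;\middle|\;P\text{ is a polynomial and }\mathbf{Cov}(\psi^2(Z),P(Z))\ne0\right\},
\]
which is finite because polynomials are dense in Gaussian $L^2$.

Our main result, Theorem~\ref{thm-main}, is that every sequence of convex families with
\[
p=o\left((d/\log d)^m\right)
\]
has $V^\star\ge\VMC-o(1)$ for all but a vanishing fraction of $U$. Adaptation within such a family gains asymptotically nothing, however many samples it is given. The exponent is exact for every $\psi$: Theorem~\ref{thm-upper} gives a convex family with $p=\mathcal{O}(d^m)$ that beats $\VMC$ by a fixed amount for all $U$.

The transition can be complete. For each $m$ there are integrands whose relative variance $V^\star/I^2$ drops at this threshold from an arbitrarily large value to zero. We also prove a nonasymptotic bound for general collections of integrands, and use it to exhibit events for which any asymptotic gain takes exponentially many parameters.

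\section{Convex families}
Throughout, $f_\theta(x)$ is jointly Borel measurable. A convex family has convex $V$ for every $\phi$, since $M$ is then an integral of convex functions. The converse also holds.

\begin{lm}
Suppose $\Theta$ is convex, $f_\theta(x)$ is continuous in $\theta$, and $V$ is convex whenever $\phi$ is an indicator function. Then the family is convex.
\end{lm}
\begin{proof}
Fix $\theta,\theta'\in\Theta$. Suppose $2/f_{(\theta+\theta')/2}>1/f_\theta+1/f_{\theta'}$ on a set of positive $f$-measure. This set has a subset of positive $f$-measure on which $f^2/f_\theta+f^2/f_{\theta'}$ is integrable, and the indicator of that subset violates convexity of $V$. So, outside a single null set, the midpoint inequality holds for all pairs in a countable dense subset of $\Theta$. Continuity completes the proof.
\end{proof}

Exponential families are convex. So are mixtures of fixed components with adjustable weights \cite{he2014}, and the translates of a log-concave or Student density.

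For the upper bound we would like to use polynomials of degree $m$ as statistics, but the usual exponential tilt cannot use them. If $|\psi|$ is bounded away from zero, a density proportional to $e^Pf$ has finite variance only when both $e^Pf$ and $e^{-P}f$ are integrable. For a polynomial $P$ this forces $\deg P\le2$. We therefore replace the exponential function by
\[
\dexp(y)=y+\sqrt{1+y^2},
\]
one of the deformed exponentials of Kaniadakis \cite{kaniadakis2001}; see \cite{naudts2011} for families built from such functions. It is a convex, increasing, $2$-Lipschitz bijection from $\reals$ to $(0,\infty)$, and
\begin{equation}
1/\dexp(y)=\dexp(-y),\qquad 1+y\le\dexp(y)\le1+y+y^2/2 .
\label{e-dexp}
\end{equation}
Given $c>0$ and $T:\reals^d\to\reals^p$ with $\expec_{X\sim f}\|T(X)\|<\infty$, let
\begin{equation}
f_\theta(x)=c\,\dexp\left(\theta^TT(x)-A(\theta)\right)f(x),
\label{e-family}
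\end{equation}
where $A(\theta)$ makes the integral equal to one.

\begin{thm}
The number $A(\theta)$ exists and is unique for every $\theta\in\reals^p$, and the family \eqref{e-family} is convex.
\end{thm}
\begin{proof}
The function $a\mapsto c\,\expec_{X\sim f}\dexp(\theta^TT(X)-a)$ is continuous and strictly decreasing from $\infty$ to $0$, which gives the first claim. It is jointly convex in $(\theta,a)$, and the set where it is at most one is the epigraph of $A$. So $A$ is convex. By \eqref{e-dexp}, $1/f_\theta=\dexp(A(\theta)-\theta^TT)/(cf)$, which is an increasing convex function of a convex function of $\theta$.
\end{proof}

\section{The method}
\textsc{Convex AdaMC} carries over to \eqref{e-family} with one extra factor in the gradient. Write $y_\theta=\theta^TT-A(\theta)$. Since $\dexp'(y)=\dexp(y)/\sqrt{1+y^2}$ lies in $(0,2)$, the implicit function theorem shows that $A$ is continuously differentiable. Let $\Theta$ be convex and compact, with diameter $D$ and projection $\Pi$, and iterate
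\begin{align*}
X_n&\sim f_{\theta_n},\\
g_n&=\frac{\nabla A(\theta_n)-T(X_n)}{\sqrt{1+y_{\theta_n}^2(X_n)}}\,
\frac{\phi^2(X_n)f^2(X_n)}{f_{\theta_n}^2(X_n)},\\
\theta_{n+1}&=\Pi\left(\theta_n-Cg_n/\sqrt n\right).
\end{align*}
Assume $\expec_f[\phi^4(1+\|T\|)^3]<\infty$. Differentiating under the integral gives $\expec[g_n\mid\theta_n]=\nabla V(\theta_n)$. Moreover,
\[
\expec\left[\|g_n\|^2\mid\theta_n=\theta\right]\le
4c^{-3}\,\expec_f\left[\|\nabla A(\theta)-T\|^2\phi^4\,\dexp(-y_\theta)\right]
\]
is bounded on $\Theta$, say by $G^2$. Together with convexity, these are the only properties of the family used in the proof of \cite[Theorem~2]{ryu2014}. So the average $\hat I_n$ of the first $n$ estimates satisfies
\[
\frac{V^\star}{n}\le\var(\hat I_n)\le\frac{V^\star}{n}+\left(\frac{D^2}{2C}+CG^2\right)n^{-3/2}.
\]

We now bound $V^\star$ for the integrands \eqref{e-ridge}. Let $\mathcal{F}_j$ be the family \eqref{e-family} with $c=1$, $\Theta=\reals^p$, and $T$ the vector of nonconstant monomials of degree at most $j$. It has $p=\binom{d+j}{j}-1=\mathcal{O}(d^j)$ parameters.

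\begin{thm}
\label{thm-upper}
There is an $\eta>0$, depending only on $\psi$, such that $\mathcal{F}_m$ has $V^\star\le\VMC-\eta$ for all $d\ge r$ and all $U$. As $j\to\infty$, the optimal variance of $\mathcal{F}_j$ tends to $(\expec|\psi(Z)|)^2-I^2$, uniformly in $d$ and $U$.
\end{thm}
\begin{proof}
Let $S$ be a polynomial on $\reals^r$ of degree at most $j$, and let $a$ solve $\expec\,\dexp(S(Z)-a)=1$. Then $\mathcal{F}_j$ contains $\dexp(S(U^Tx)-a)f(x)$, whose second moment is $\expec[\psi^2\dexp(a-S)]$. This number does not depend on $d$ or $U$.

By the definition of $m$, there is a polynomial $H$ of degree $m$ with $\expec H=0$, $\expec H^2=1$, and $\expec\psi^2H>0$. Take $S=tH$ with $0<t\le1$. By \eqref{e-dexp}, $\expec\,\dexp(tH)\ge1\ge\expec\,\dexp(tH-t^2)$, so $0\le a\le t^2$. Using \eqref{e-dexp} again,
\[
\expec[\psi^2\dexp(a-tH)]\le\expec\psi^2-t\,\expec\psi^2H+\mathcal{O}(t^2).
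\]
A small $t$ gives the first claim.

For the second, clip $|\psi|$ to $[1/N,N]$, divide by the mean, and call the result $h$. By dominated convergence, $\expec[\psi^2/h]\to(\expec|\psi|)^2$ as $N\to\infty$. Fix $N$ and take polynomials $S_j\to\dexp^{-1}(h)$ in Gaussian $L^2$. Since $\dexp$ is Lipschitz and strictly increasing, their normalizers $a_j$ tend to zero. The Cauchy--Schwarz inequality then gives $\expec[\psi^2\dexp(a_j-S_j)]\to\expec[\psi^2/h]$. The same inequality shows that no density has second moment below $(\expec|\psi|)^2$.
\end{proof}

\section{Analysis}
We turn to lower bounds. Let the integrand $\phi_u$ have a random index $u$ in a standard Borel space, with $\phi_u(x)$ jointly measurable. We write $M_u$, $M^\star(u)$, and $V^\star(u)$ for the corresponding quantities. The infima are measurable after completion, and nearly optimal parameters $\theta_u$ can be chosen measurably \cite[Propositions~7.47 and~7.50]{bertsekas1978}.

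The idea is as follows. In the average of $M_u(\theta_u)$ over $u$, a point $x$ sees the parameters $\theta_u$ weighted by $\phi_u^2(x)$. If this weighted mean were the same point $\theta_0$ for every $x$, Jensen's inequality would show that the single density $f_{\theta_0}$ does as well as the adapted ones. Approximate equality of the means is of no use, because we have no control over how fast $1/f_\theta(x)$ changes. We will instead perturb the weights so that equality is exact. The first step is to put the parameters in a convenient position.

\begin{lm}
\label{lm-jensen}
Let $\mathcal{F}$ be a convex family with $p$ parameters. Let $\theta_u\in\Theta$ be measurable and bounded on an event $B$ with $\prob(B)>\delta>0$, and put $R^2=(p+1)/\delta$. There are a point $\theta_0\in\Theta$ and a random vector $b=b(u)$, with at most $p+1$ entries, such that $\expec bb^T$ is the identity, $\|b\|\le R$, and the following holds for $f$-almost every $x$. For every integrable $g(u)\ge0$ with $\expec gb=\expec b$,
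\[
\expec\left[\frac{1_B\,g(u)}{f_{\theta_u}(x)}\right]\ge\frac{\prob(B)-\delta}{f_{\theta_0}(x)} .
\]
\end{lm}

The proof, in the appendix, rests on the coherence-reducing reweighting of Cohen et al.\ \cite{cohen2015}. Our first application needs no Gaussian structure. Below, $\mathrm{Id}$ is the identity matrix.

\begin{thm}
\label{thm-general}
Let $f$ be any density, let $X\sim f$ be independent of $u$, and assume $\expec\phi_u^2(X)<\infty$. Let $\mu,\lambda>0$ be such that
\[
\expec_X\left(\expec_u\left[\left(\phi_u^2(X)/\mu-1\right)h(u)\right]\right)^2\le\lambda^2\,\expec h^2(u)
\]
for all bounded $h$. Then every convex family with $p$ parameters satisfies
\[
\expec M^\star(u)\ge\mu\left(1-7\left(\lambda(p+1)\right)^{2/3}\right).
\]
\end{thm}
\begin{proof}
Scale so that $\mu=1$, and put $\delta=(\lambda(p+1))^{2/3}$. We may assume $\delta<1/7$ and $\expec M^\star(u)<\infty$. For small $\varepsilon>0$, choose $\theta_u$ with $M_u(\theta_u)\le M^\star(u)+\varepsilon$, and an event $B$ with $\prob(B)\ge1-\varepsilon$ on which $\theta_u$ is bounded. Take $b$ from Lemma~\ref{lm-jensen} and define
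\[
e(x)=\expec_u[(\phi_u^2(x)-1)b],\qquad
\Delta(x)=\expec_u[(\phi_u^2(x)-1)bb^T],\qquad
\xi(x)=2R\|e(x)\|.
\]
Applying the hypothesis entry by entry gives
\[
\expec\xi(X)\le2R\lambda\sqrt{p+1}=2\delta,\qquad
\expec\|\Delta(X)\|_F^2\le\lambda^2\,\expec\|b\|^4\le\lambda^2R^2(p+1)=\delta^2.
\]
So $\chi=(1-\xi)_+1_{\{\|\Delta\|\le1/2\}}$ has $\expec\chi(X)\ge1-2\delta-4\delta^2\ge1-3\delta$.

When $\chi(x)>0$, let
\[
g(u)=\phi_u^2(x)\left(1-b(u)^T(\mathrm{Id}+\Delta(x))^{-1}e(x)\right).
\]
Then $\expec gb=\expec b$ and $0\le g\le(1+\xi(x))\phi_u^2(x)\le\phi_u^2(x)/\chi(x)$. By Lemma~\ref{lm-jensen},
\[
\expec_u\left[\frac{\phi_u^2(x)}{f_{\theta_u}(x)}\right]\ge(1-\varepsilon-\delta)\frac{\chi(x)}{f_{\theta_0}(x)}.
\]
We multiply by $f^2(x)$ and integrate. Since $f_{\theta_0}$ is a density, the Cauchy--Schwarz inequality gives $\int\chi f^2/f_{\theta_0}\ge(\int\sqrt\chi f)^2\ge(1-3\delta)^2$. Letting $\varepsilon\to0$, we get $\expec M^\star(u)\ge(1-\delta)(1-3\delta)^2\ge1-7\delta$.
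\end{proof}

From here to the end of the section, $f$ is standard Gaussian and $U$ is uniformly distributed. The next lemma, also proved in the appendix, says that averaging over $U$ suppresses spherical harmonics of high degree.

\begin{lm}
\label{lm-smooth}
Let $d\ge r+2$, and let $Y$ be uniform on the sphere of radius $\rho$ in $\reals^d$ and independent of $U$. For bounded $\kappa:\reals^r\to\reals$ and square integrable $h$, put $Kh(y)=\expec_U[\kappa(U^Ty)h(U)]$. For each $\ell$, the projection of $Kh$ onto harmonics of degree at least $\ell$ has $L^2(Y)$ norm at most $C_\ell\,d^{-\ell/2}\|\kappa\|_\infty\|h\|_2$. If $\expec[\kappa(U^TY)P(U^TY)]=0$ for all polynomials $P$ of degree less than $j$, then $Kh$ has no component of degree less than $j$.
\end{lm}

Thus the quantity that plays the role of $\lambda$ for \eqref{e-ridge} is of order $d^{-m/2}$, and the proof of Theorem~\ref{thm-general} would stop near $p=d^{m/2}$. Two changes take us to the square of this. We carry the perturbation on a signed weight that matches many more than $m$ moments, which keeps $\Delta$ small even when $\psi$ vanishes on most of the space. We also show that $b^Te$ is almost always far smaller than $\|b\|\|e\|$. For this we use Beckner's inequality \cite{beckner1992}: a spherical harmonic $H$ of degree $\ell$ satisfies
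\begin{equation}
\|H\|_q\le(q-1)^{\ell/2}\|H\|_2,\qquad q\ge2,
\label{e-beckner}
\end{equation}
under the uniform probability measure.

\begin{thm}
\label{thm-main}
Let $\expec\psi^4(Z)<\infty$ and let $\psi^2$ have Hermite rank $m$. For each $d$, take a convex family on $\reals^d$ that does not depend on $U$, with $p=o((d/\log d)^m)$ parameters. Then for every $\eta>0$,
\[
\prob\left(V^\star(U)<\VMC-\eta\right)\to0\quad\text{as }d\to\infty .
\]
\end{thm}
\begin{proof}
Scale so that $\expec\psi^2(Z)=1$. The event in question is then $M^\star(U)<1-\eta$, and we may assume $\eta<1$. Put $\alpha=\eta/4$.

Suppose the claim fails. Then there is a $\delta>0$ such that, for infinitely many $d$, there is an event $B$ with $\prob(B)\ge\delta/\alpha$ on which $\theta_U$ is bounded and $M_U(\theta_U)<1-\eta$. We consider only these $d$, and only large ones. Take $b$, $R$, and $\theta_0$ from Lemma~\ref{lm-jensen}, and note that
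\[
R^2=o((d/\log d)^m),\qquad p+1\le R^2\le d^m .
\]
We will find a set $\Omega\subseteq\reals^d$ with $\int_\Omega f\to1$ and, for each $x\in\Omega$, a function $g$ with
\begin{equation}
\expec gb=\expec b,\qquad 0\le g(U)\le(1+2\alpha)\psi^2(U^Tx).
\label{e-goal}
\end{equation}
This is enough. Applying Lemma~\ref{lm-jensen}, multiplying by $f^2$, and integrating over $\Omega$ gives
\[
(1+2\alpha)(1-\eta)\prob(B)\ge(\prob(B)-\delta)\int_\Omega\frac{f^2}{f_{\theta_0}}
\ge(1-\alpha)\prob(B)\left(\int_\Omega f\right)^2,
\]
which is impossible for large $d$ because $(1+2\alpha)(1-\eta)\le1-2\alpha$.

We construct $g$ on each sphere $\|x\|=\rho$ with $|\rho-\sqrt d|\le d^{1/4}$. These spheres carry Gaussian probability tending to one. All limits below are uniform in $\rho$, and $C$ denotes constants that do not depend on $d$ or $\rho$.

\emph{Step 1: matching moments.}
Choose $c_0>0$ and a bounded set $Q\subset\reals^r$ of positive measure on which $\psi^2\ge c_0$. With $Y$ as in Lemma~\ref{lm-smooth}, $U^TY$ has density
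\[
\gamma_\rho(z)\propto\left(1-\|z\|^2/\rho^2\right)_+^{(d-r-2)/2}.
\]
This converges pointwise to the density of $Z$ and is at most $C\exp(-\|z\|^2/4)$. Hence the Gram matrix of the monomials of degree less than $4m$, under the measure $1_Q\gamma_\rho$, has a nonsingular limit. It follows that any list of $\gamma_\rho$-moments of degree less than $4m$ is attained by $1_Q$ times a polynomial. The supremum norm of this function is at most $C_0$ times the largest absolute value in the list, where $C_0$ depends only on $Q$ and $m$.

We use this twice. First, there is a function $s$ supported on $Q$, with $|s|\le C_1$ for a constant $C_1$, such that $s-1$ is $\gamma_\rho$-orthogonal to all polynomials of degree less than $4m$.

Second, the Gaussian moments of $\psi^2-1$ of degree less than $m$ vanish. So we can fix $N\ge c_0$ such that, for large $d$, the corresponding $\gamma_\rho$-moments of $\min\{\psi^2,N\}-1$ are at most $\alpha c_0/C_0$ in absolute value. Correcting them gives a function $a$ with
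\begin{equation}
\left|a-\min\{\psi^2,N\}\right|\le\alpha c_01_Q
\label{e-a}
\end{equation}
such that $a-1$ is $\gamma_\rho$-orthogonal to all polynomials of degree less than $m$. Both $s$ and $a$ depend measurably on $\rho$.

For $\|x\|=\rho$, define
\[
e(x)=\expec_U[(a(U^Tx)-1)b],\qquad
\Delta(x)=\expec_U[(s(U^Tx)-1)bb^T].
\]
Lemma~\ref{lm-smooth}, applied entry by entry, gives
\begin{equation}
\expec\|e(Y)\|^2\le Cd^{-m}(p+1)\le C,\qquad
\expec\|\Delta(Y)\|_F^2\le Cd^{-4m}R^4\le Cd^{-2m}.
\label{e-small}
\end{equation}

\emph{Step 2: an approximate correction.}
Let $t(U,x)=b(U)^Te(x)$. For a fixed value of $U$, this function of $x$ has the form $Kh$ with $\kappa=a-1$ and $h=b(U)^Tb(\cdot)$, and $\|h\|_2=\|b(U)\|\le R$. Write $t=t_1+t_2$, where $t_1$ collects the harmonics in $x$ of degree less than $4m$. Take $q=2m\log d$. By Lemma~\ref{lm-smooth} and \eqref{e-beckner}, uniformly in $U$,
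\[
\|t_2(U,\cdot)\|_2\le Cd^{-2m}R,\qquad
\|t_1(U,\cdot)\|_q\le CR\sum_{\ell=m}^{4m-1}(q/d)^{\ell/2}\to0 .
\]
Put $\beta=\alpha c_0/(2C_1)$ and $t_0=t_11_{\{|t_1|\le\beta\}}$. For large $d$ we have $\|t_1(U,\cdot)\|_q\le\beta\exp(-1)$, and so
\[
\expec(t_1-t_0)^2\le\beta^{2-q}\,\expec|t_1|^q\le\beta^2\exp(-q)=\beta^2d^{-2m}.
\]
Combining this with the bound on $t_2$, we get
\begin{equation}
\expec\left(t(U,Y)-t_0(U,Y)\right)^2\le Cd^{-2m}.
\label{e-trunc}
\end{equation}

\emph{Step 3: an exact correction.}
We abbreviate $s(U^Tx)$ to $s$. Since $\expec_U[stb]=(\mathrm{Id}+\Delta)e$, the residual
\[
\zeta(x)=e(x)-\expec_U[st_0b]
\]
equals $-\Delta e+\expec_U[s(t-t_0)b]$. The entries of $b$ are orthonormal, so by Bessel's inequality the last term has norm at most $C_1(\expec_U(t-t_0)^2)^{1/2}$. Now \eqref{e-small} and \eqref{e-trunc} give $\expec\|\zeta(Y)\|\le Cd^{-m}$.

Let $\Omega$ be the set of $x$ on our spheres with $\|\Delta(x)\|\le1/2$ and $2R\|\zeta(x)\|\le\beta$. Since $R\le d^{m/2}$, Markov's inequality gives $\int_\Omega f\to1$. For $x\in\Omega$, set
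\[
g(U)=a(U^Tx)-s(U^Tx)\left(t_0(U,x)+b(U)^T(\mathrm{Id}+\Delta(x))^{-1}\zeta(x)\right).
\]
Then $\expec gb=(\expec b+e)-(e-\zeta)-\zeta=\expec b$. The term subtracted from $a$ vanishes unless $U^Tx\in Q$, and its absolute value is at most $2\beta C_1=\alpha c_0$. With \eqref{e-a}, this shows that $g$ differs from $\min\{\psi^2,N\}$ by at most $2\alpha c_01_Q$, both evaluated at $U^Tx$. Since $\min\{\psi^2,N\}\ge c_0$ on $Q$, we obtain \eqref{e-goal}.
\end{proof}

\section{Examples}
In these examples $f$ is standard Gaussian, $r=1$, and we write $u$ for the unit vector $U$.

\paragraph{A two-sided tail.}
Consider the probability that $|u^TX|>a$, where $a>0$. The classical remedy for such an event is a mixture of shifts \cite{sadowsky1990}, here the equal mixture of $\mathcal{N}(\pm au,I_d)$. Its second moment is
\[
\expec\left[1_{\{|Z|>a\}}\frac{\exp(a^2/2)}{\cosh(aZ)}\right]\le2\exp(-a^2/2)\,\prob(|Z|>a),
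\]
against $\prob(|Z|>a)$ for standard Monte Carlo. So a nonconvex family with $d$ parameters gains an enormous factor when $a$ is large. The Hermite rank is $2$. By Theorem~\ref{thm-main}, for fixed $a$ and most $u$, convex families with $o((d/\log d)^2)$ parameters gain nothing in the limit.

\paragraph{Gaussian mixtures.}
Mixtures of $k$ Gaussians have $\mathcal{O}(d^2)$ parameters for fixed $k$. One might hope to lift them to a convex family of similar size, perhaps losing a constant factor in variance. For $k\ge2$ this is impossible.

We use the moment matching construction of \cite{dks2017}. Let $z_i$ and $w_i$ be the nodes and weights of the $k$-point Gauss quadrature rule for the standard normal density $\gamma$, and let $0<\sigma<1$. Let $h_1$ and $h_2$ be the densities of
\[
\sum_{i=1}^kw_i\,\mathcal{N}(\mu_i,\sigma^2)
\quad\text{and}\quad
\sum_{i=1}^kw_i\,\mathcal{N}(\mu_i,2\sigma^2),
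\qquad\mu_i=\sqrt{1-\sigma^2}\,z_i .
\]
The first $2k-1$ moments of $h_1$ agree with those of $\gamma$. So the bounded function $\psi=\sqrt{h_1/\gamma}$ has $\expec\psi^2=1$ and $m\ge2k$. Sampling from $h_2$ along $u$, and from the standard Gaussian in the other directions, gives the second moment
\[
\int\frac{h_1\gamma}{h_2}\le\sum_{i=1}^k\int\sqrt2\exp\left(-\frac{(z-\mu_i)^2}{4\sigma^2}\right)\gamma(z)\;dz\le2k\sigma .
\]
This $k$-component mixture has variance at most $2k\sigma$. Also $I^2\le2k\sigma$, so $\VMC\ge1-2k\sigma$.

Now suppose a sequence of convex families comes within a constant factor, independent of $d$, of the variance of the best $k$-component mixture on every bounded integrand. Taking $\sigma$ small in Theorem~\ref{thm-main} shows that $p$ is at least of order $(d/\log d)^{2k}$.

\paragraph{From no gain to zero variance.}
Fix $m\ge1$ and $N>0$, and let $\Gamma(y)=\int_0^y(\dexp^2(v)-1)\,dv$. This function is convex, grows at least linearly in both directions, and has a derivative of polynomial growth. So $\expec\Gamma(S(Z))$ has a minimizer among polynomials $S$ with leading term $Nz^m$. Put $\psi=\dexp(S)$ for this minimizer. The optimality conditions are
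\[
\expec[(\psi^2(Z)-1)Z^j]=0,\qquad j=0,\ldots,m-1.
\]
Thus $\expec\psi^2=1$, and the Hermite rank is at least $m$.

For any $L>0$, splitting according to the value of $S$ gives
\[
I=\expec\psi\le\dexp(-L)+\dexp(L)\,\prob(|S(Z)|\le L)+1/\dexp(L).
\]
If $|S(z)|\le L$, then $z$ is within $(L/N)^{1/m}$ of a complex root of $S$. So the middle term vanishes as $N\to\infty$. Since $L$ is arbitrary, $I\to0$, and the relative variance $\VMC/I^2=1/I^2-1$ is as large as we like.

Fix such an $N$. Convex families with $o((d/\log d)^m)$ parameters do not reduce this variance in the limit, for most $u$. But the family \eqref{e-family}, with $c=1/I$ and the $\mathcal{O}(d^m)$ nonconstant monomials of degree at most $m$, contains $\phi_uf/I$ for every $u$. Its optimal variance is zero.

\paragraph{Exponentially many parameters.}
Here we let the shape of the integrand depend on $d$. Fix $0<\mu<1$, and let $\phi_u(x)$ indicate that $\sqrt d\,u^Tx$, reduced modulo $2\pi$, lies in $[0,2\pi\mu]$. Then $I\to\mu$. The Gaussian distributions conditioned on these events form a family with $d$ parameters and zero variance.

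To apply Theorem~\ref{thm-general} with $u$ uniform, expand in $L^2$
\[
\phi_u^2(x)/\mu-1=\sum_{j\ne0}c_j\exp(\mathrm{i}j\sqrt d\,u^Tx),\qquad\sum_{j\ne0}|c_j|^2\le1/\mu .
\]
Let $W=1-u^Tu'$, where $u'$ is an independent copy of $u$. The operator with kernel $\exp(\mathrm{i}j\sqrt d\,u^Tx)$ has Gram kernel $\exp(-j^2dW)$. By Schur's test, its squared norm is at most $\expec\exp(-j^2dW)$.

We have $\sum_{j\ge1}\exp(-j^2y)\le\exp(-y/2)/y$ for $y>0$. For $d\ge6$ we also have $\expec\exp(-dW)\le\exp(-d/2)$ and $\expec W^{-2}=(d-2)/(d-5)\le4$. Two uses of the Cauchy--Schwarz inequality bound the squared norm of the whole operator by
\[
\frac2\mu\,\expec\frac{\exp(-dW/2)}{dW}\le\frac{\exp(-d/4)}{\mu}.
\]
So we can take $\lambda=\exp(-d/8)/\sqrt\mu$. Convex families with $p\le\exp(d/9)$ therefore have $\expec M^\star(u)\ge\mu-o(1)$, which is the second moment of standard Monte Carlo.

\section{Remarks and open questions}
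Work following \cite{ryu2014} has given convergence rates for exponential families \cite{akyildiz2021}, other sufficient conditions for convexity \cite{kawai2018}, and Langevin methods for nonconvex families \cite{akyildiz2022}. There the family is given. Lower bounds on the sample size of importance sampling, such as \cite{chatterjee2018}, concern a given sampling density. Rauh \cite{rauh2013} asks for the smallest exponential family that approximates all distributions on a finite set in relative entropy. We know of no earlier bound on the size of an arbitrary family with convex variance.

The closest work in method is that of Feldman, Guzm\'an, and Vempala \cite{fgv2017}. Following \cite{fpv2015}, they turn statistical query lower bounds into lower bounds on the dimension of convex relaxations. Their losses are Lipschitz or of bounded range. In the latter case they use queries of tolerance proportional to $1/p$, the same scale as $\lambda\approx1/p$ in Theorem~\ref{thm-general}. That theorem can be read as a form of their principle that needs neither assumption, which matters because $1/f_\theta$ need not satisfy either. Rescaling vectors before applying a spectral bound is an idea we take from Forster \cite{forster2002}. Theorem~\ref{thm-main} goes past this scale, from $d^{m/2}$ to the exact exponent.

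The threshold $d^m$ is familiar for linear approximation. Random feature models need about that many features to fit components of degree $m$ \cite{ghorbani2021}, and spectral arguments give lower bounds for general feature maps under squared loss \cite{kamath2020}. The Hermite rank also governs the sample size of online gradient descent, where it is called the information exponent \cite{benarous2021}. Our result is that arbitrary convex dependence on the parameter does not lower the exponent at which variance reduction begins.

Our lower bounds concern a family fixed in advance and the usual importance sampling estimate. They do not cover a method that first learns $U$ by other means and then builds a family around it, nor control variates or weights that pool several sampling densities. The limit in Theorem~\ref{thm-main} is for fixed $\psi$, and we claim no uniformity in $\psi$. Our upper bounds count parameters only. The function $A$ in \eqref{e-family} generally has no closed form, and we have not studied the cost of evaluating it or of sampling from $f_\theta$.

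Two questions remain. One is whether the logarithm in Theorem~\ref{thm-main} can be removed. The other is to find, for a general $\psi$, the least limiting variance over convex families when $p$ lies between $d^j$ and $d^{j+1}$ with $j\ge m$.

\section{Appendix}
The weights in the next proof are a version, for probability measures, of those in \cite[Lemma~1]{cohen2015}. We include a short construction.

\begin{proof}[Proof of Lemma~\ref{lm-jensen}]
Let $v=(1,\theta_u)\in\reals^{p+1}$ on $B$ and $v=0$ elsewhere. Put $w_0=1$ and $\Sigma_j=\expec[w_j^2vv^T]$. Let $w_{j+1}(u)$ be the largest number in $[0,1]$ with
\[
w_{j+1}^2vv^T\preceq R^2\Sigma_j .
\]
Since $w_1\le w_0$, induction shows that $w_j$ and $\Sigma_j$ are nonincreasing. It also shows that, almost surely, $w_j>0$, the vector $v$ is in the range of $\Sigma_j$, and
\[
w_{j+1}^2=\min\left\{1,\;R^2/(v^T\Sigma_j^\dagger v)\right\},
\]
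where $\dagger$ denotes the pseudoinverse. Therefore
\[
R^2\,\prob(w_{j+1}<1)\le\expec[w_{j+1}^2v^T\Sigma_j^\dagger v]=\tr(\Sigma_j^\dagger\Sigma_{j+1})\le p+1 .
\]
The events $\{w_j<1\}$ increase with $j$, so $w=\lim w_j$ satisfies $\prob(w<1)\le\delta$. By dominated convergence, $w^2vv^T\preceq R^2\Sigma$, where $\Sigma=\expec[w^2vv^T]$.

Let $b$ be $(\Sigma^\dagger)^{1/2}wv$, written in an orthonormal basis of the range of $\Sigma$. Then $\expec bb^T=\mathrm{Id}$, $\|b\|\le R$, and $wv$ is a fixed linear image of $b$. Define
\[
\nu=\expec[1_Bw]\ge\prob(B)-\delta,\qquad\theta_0=\expec[1_Bw\theta_u]/\nu .
\]
We have $\theta_0\in\Theta$, since a convex set in finite dimension contains the mean of every integrable distribution concentrated on it.

If $g\ge0$ and $\expec gb=\expec b$, then $\expec[gwv]=\expec[wv]$. So $1_Bgw/\nu$ is a probability density under which $\theta_u$ has mean $\theta_0$. By Jensen's inequality and $w\le1$,
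\[
\frac{\nu}{f_{\theta_0}(x)}\le\expec\left[\frac{1_Bgw}{f_{\theta_u}(x)}\right]\le\expec\left[\frac{1_Bg}{f_{\theta_u}(x)}\right].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm-smooth}]
Take $U$ to be the first $r$ columns of a uniform orthogonal matrix $O$, and let $\tilde\kappa(y)=\kappa(y_1,\ldots,y_r)$. Then $\kappa(U^Ty)=\tilde\kappa(O^Ty)$. Let $\tilde\kappa_i$ be the component of $\tilde\kappa$ in the space of harmonics of degree $i$. The dimension $N_i$ of this space is nondecreasing in $i$ and is at least $(d-1)^i/i!$.

For a harmonic $H$ of degree $i$ and unit norm,
\[
\langle Kh,H\rangle=\expec_O\left[h(U)\,\langle\tilde\kappa_i,H\circ O\rangle\right].
\]
The orthogonal group acts irreducibly on the harmonics of degree $i$, so $\expec_O\langle\tilde\kappa_i,H\circ O\rangle^2=\|\tilde\kappa_i\|_2^2/N_i$. Hence the component of $Kh$ of degree $i$ has norm at most $\|h\|_2\|\tilde\kappa_i\|_2/\sqrt{N_i}$. Summing the squares over $i\ge\ell$ proves the first claim.

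The conditional expectation of a polynomial in $Y$, given $Y_1,\ldots,Y_r$, is a polynomial in these coordinates of no larger degree. So under the last hypothesis, $\tilde\kappa$ is orthogonal to every polynomial on the sphere of degree less than $j$. Thus $\tilde\kappa_i=0$ for $i<j$, which proves the second claim.
\end{proof}

\end{document}
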